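# Global Optimality in Wide Burer-Monteiro Tensor Optimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burer-Monteiro method minimizes a convex function of a symmetric $n\times n\times n$ tensor by writing the tensor as a sum of $k$ cubes. We prove that if $k>n(n+1)/2$, then for every differentiable convex objective, every local minimum whose factors span $\mathbb R^n$ is global. The constant $1/2$ is optimal, and for tensors of order four or more no width suffices. After a generic linear perturbation of the objective, a spurious local minimum must have all its factors parallel. For least-squares decomposition of a rank-$r$ tensor, $n$ can be replaced by $\min(n,r)$. At this width, random tensors with $r\le c_0n$ or $n\ll r\le n^{O(1)}$ have no spurious local minima with high probability. Orthogonal tensors have spurious local minima for $r\le k\le r(r-1)/2$ and none for $k>r(r-1)$. The main tool is a maximum principle on the set of decompositions of a fixed tensor.

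## 1 Introduction

Moment estimation, independent component analysis and the training of polynomial networks all lead to problems of the form
$$\operatorname*{minimize}_{T\in\mathcal S}\ f(T)\quad\text{subject to}\quad \operatorname{rank}(T)\le k. \tag{1}$$
Here $\mathcal S$ is the space of symmetric tensors in $\mathbb R^{n\times n\times n}$, the function $f$ is convex, and the rank is the real symmetric CP rank. The usual approach is local search over the factors of $T$. This paper asks where such a search can get trapped.

### 1.1 Wide Burer-Monteiro Tensor Optimizations

For $U=[u_1\ \cdots\ u_k]\in\mathbb R^{n\times k}$, let $\Phi(U)=U\circ U\circ U=\sum_j u_j\otimes u_j\otimes u_j$. Problem (1) becomes
$$\operatorname*{minimize}_{U\in\mathbb R^{n\times k}}\ g(U)\doteq f(\Phi(U)). \tag{2}$$
We call $k$ the *width*. The basic example is tensor decomposition:
$$f(T)=\tfrac12\|T-T^\star\|_F^2,\qquad T^\star=\Phi(U^\star),\quad U^\star\in\mathbb R^{n\times r}. \tag{3}$$

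Li and Li (2022) analyzed gradient descent on (2) from a warm start, for $k=r$ and well-conditioned $f$. Their global analysis covers (3) with $k=1$ and orthogonal $T^\star$. It leaves open the question that the matrix theory answers: at what width do local minima become global?

### 1.2 Related Work

**Burer-Monteiro method for matrices.** The method is due to Burer and Monteiro (2003, 2005). Consider a smooth semidefinite program with $L$ constraints. Boumal, Voroninski and Bandeira (2020) showed that for almost every cost there are no spurious local minima once $k(k+1)/2>L$. Waldspurger and Waters (2020) showed that this width is asymptotically optimal. We prove counterparts of these results for third-order tensors, and our genericity arguments follow the dimension-counting idea of the former paper.

**Tensor decomposition and polynomial networks.** Positive landscape results for CP decomposition mostly concern one component at a time or a redesigned objective (Ge et al. 2015; Ge and Ma 2017; Kileel, Klock and Pereira 2021). For (3) itself, Arjevani and Vinograd (2023) constructed families of critical points for orthonormal targets. Wang et al. (2020) found a spurious local minimum, with all columns equal, that persists at arbitrarily large width. They avoid it with a modified objective and reinitialization, at width of order $r^{7.5}\log n$.

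For general convex $f$, a local minimum is global if it has a zero column (Haeffele and Vidal 2015) or if the Jacobian of $\Phi$ is surjective there (see Arjevani et al. 2025). No width forces either condition. Venturi, Bandeira and Bruna (2019) excluded spurious valleys at width $\binom{n+2}3$, and Kileel, Trager and Bruna (2019) related valleys to the width needed for expressivity. The absence of valleys does not exclude spurious local minima (Arjevani et al. 2025). We know of no earlier theorem that excludes them in (3) for random or orthogonal tensors of large rank, at any width $k\ge r$.

### 1.3 Main Contributions and Organization

Our main result, Theorem 1, implies that full-rank local minima of (2) are global when $k>\binom{n+1}2$. It needs no incoherence, bound on the condition number, or initialization. This width is about three times the width $n^2/6$ that parameter counting requires just to represent a generic tensor.

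The theorem also constrains rank-deficient local minima. For generic problems it leaves only minima of rank one, as in the example of Wang et al. For random and orthogonal tensors we rule these out too.

**Organization.** Section 2 treats general objectives, and Section 3 treats tensor decomposition. Section 4 shows that the hypotheses are needed, and Section 5 concludes. The proofs for generic and random tensors are in the appendices.

## 2 General Objective Functions

For vectors $x,y,z$, let $xyz\in\mathcal S$ be the symmetrization of $x\otimes y\otimes z$. Thus $\Phi(U)=\sum_ju_j^3$. Write $T(x,y,z)=\langle T,xyz\rangle$, so that $T(x,y,\cdot)$ is a vector and $T(x,\cdot,\cdot)$ is a symmetric matrix. Gradients of $f$ are taken in $\mathcal S$.

**Definition 1.** A local minimum of $g$, strict or not, is *spurious* if it is not a global minimum. Its *rank* is the rank of the matrix $U$.

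**Definition 2.** A *relation* of $U$ is a vector $a\in\mathbb R^k$ with $\sum_ja_ju_ju_j^\top=0$.

If $U$ has rank $m$, its relations form a space of dimension at least $k-\binom{m+1}2$. For all $v\in\mathbb R^n$ and $a\in\mathbb R^k$,
$$\Phi(U+va^\top)=\Phi(U)+3\sum_ja_ju_j^2v+3wv^2+\Big(\sum_ja_j^3\Big)v^3,\qquad w\doteq\sum_ja_j^2u_j. \tag{4}$$
The term linear in $v$ vanishes when $a$ is a relation.

Let $R=\nabla f(\Phi(U))$. Then $U$ is a critical point of $g$ exactly when
$$R(u_j,u_j,\cdot)=0\quad\text{for all }j. \tag{5}$$
A local minimum with a zero column has $R=0$, since replacing that column by $tx$ changes $g$ by $t^3R(x,x,x)+o(t^3)$.

### 2.1 Main Results

**Theorem 1.** *Let $f:\mathcal S\to\mathbb R$ be differentiable. Let $U$ be a local minimum of (2) whose column space $V$ has dimension $m$. If $k>\binom{m+1}2$, then $R=\nabla f(\Phi(U))$ satisfies*
$$R(v,v',\cdot)=0\quad\text{for all }v,v'\in V.$$

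Taking $m=n$ gives $R=0$, and hence the following.

**Corollary 1 (Full-rank local minima are global).** *Let $f$ be convex and differentiable, and let $k>\binom{n+1}2$. If $U$ is a local minimum of rank $n$, then $\Phi(U)$ minimizes $f$ over all of $\mathcal S$.*

For generic objectives, rank two is enough.

**Corollary 2 (Generic objectives).** *Let $f$ be convex with locally Lipschitz gradient. For almost every $C\in\mathcal S$ and every $k>\binom{n+1}2$, each spurious local minimum of $f(\Phi(U))+\langle C,\Phi(U)\rangle$ has rank one.*

*Proof.* Let $U$ be spurious, with column space $V$ of dimension $m$. Put $T=\Phi(U)$ and $R=\nabla f(T)+C$. Then $R\ne0$, so $0<m<n$.

Split $\mathcal S$ orthogonally as $\mathcal S_0\oplus\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$, where $\mathcal S_i$ is spanned by products of $i$ vectors from $V^\perp$ and $3-i$ vectors from $V$. We have $T\in\mathcal S_0$, and Theorem 1 gives $R\in\mathcal S_2\oplus\mathcal S_3$. Triples $(V,T,R)$ of this kind form a vector bundle over the Grassmannian, of total dimension
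$$m(n-m)+\dim\mathcal S-(n-m)\binom{m+1}2=\dim\mathcal S-(n-m)\binom m2 .$$
For $2\le m<n$ this is less than $\dim\mathcal S$. The locally Lipschitz map $(V,T,R)\mapsto R-\nabla f(T)$ therefore has an image of measure zero. That image contains $C$ and does not depend on $k$. ∎

When $g$ is real analytic, its local minima are exactly the Lyapunov-stable equilibria of gradient flow (Absil and Kurdyka 2006). Our results then describe those equilibria as well.

### 2.2 Proof of Theorem 1

The proof uses the other decompositions of $\Phi(U)$ near $U$, all of which are also local minima. The key lemma says that their columns cannot all stay on a quadric.

**Lemma 1.** *Let $U\in\mathbb R^{m\times k}$ have rank $m$, with $k>\binom{m+1}2$. Let $Q\ne0$ be a symmetric $m\times m$ matrix. Every neighborhood of $U$ contains a matrix $X$ such that $\Phi(X)=\Phi(U)$ and $x_j^\top Qx_j\neq0$ for some $j$.*

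*Proof of Theorem 1.* Fix $z\in\mathbb R^n$ and let $Q$ be the restriction of $R(z,\cdot,\cdot)$ to $V$. Every $X$ close enough to $U$ with $\Phi(X)=\Phi(U)$ is a local minimum with the same $R$. By (5), its columns satisfy $R(z,x_j,x_j)=0$. Lemma 1, applied inside $V\cong\mathbb R^m$, forces $Q=0$. ∎

The set of decompositions can be singular at $U$, so we cannot use the implicit function theorem to prove Lemma 1. We use a maximum principle. The penalization in Step 3 is a standard device from the theory of viscosity solutions (Crandall, Ishii and Lions 1992).

*Proof of Lemma 1.*

**Step 1: an operator that annihilates every function of $\Phi$.** For $X\in\mathbb R^{m\times k}$, $a\in\mathbb R^k$ and a $C^2$ function $h$, define
$$\mathcal D_{X,a}h=\frac12\sum_{l=1}^k\nabla^2h(X)[x_la^\top,x_la^\top]-\langle\nabla h(X),w\mathbf 1^\top\rangle,\qquad w=\sum_ja_j^2x_j .$$
If $X$ is a local maximum of $h$, then $\mathcal D_{X,a}h\le0$.

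Suppose that $a$ is a relation of $X$, and that $h=F\circ\Phi$ with $F\in C^2$. Put $S=\nabla F(\Phi(X))$. By (4),
$$h(X+tx_la^\top)=h(X)+3t^2S(w,x_l,x_l)+o(t^2).$$
By the chain rule, $\langle\nabla h(X),w\mathbf 1^\top\rangle=3\sum_lS(x_l,x_l,w)$. The two parts of the operator cancel:
$$\mathcal D_{X,a}(F\circ\Phi)=0. \tag{6}$$

**Step 2: a test function.** Suppose the lemma fails, and put $T=\Phi(U)$. Then $U$ has an open neighborhood $\mathcal O$, consisting of matrices of rank $m$, such that
$$x_j^\top Qx_j=0\quad\text{for all $j$ and all }X\in\mathcal F\doteq\{X\in\mathcal O:\Phi(X)=T\}.$$
Let $J(X)=\{j:Qx_j=0\}$, and choose $Y\in\mathcal F$ with $|J(Y)|$ minimal. Take a closed ball $\mathcal B\subset\mathcal O$ centered at $Y$ on which $J(X)\subseteq J(Y)$. By minimality, $J(X)=J(Y)$ for all $X\in\mathcal F\cap\mathcal B$.

Let $\xi$ be a nonzero column of $Q$, and set
$$p_j(x)=\begin{cases}\langle\xi,x\rangle,&j\in J(Y),\\ x^\top Qx,&j\notin J(Y).\end{cases}$$
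For every $j$ we have $p_j(x_j)=0$ on $\mathcal F\cap\mathcal B$, and $\nabla p_j(y_j)\ne0$. Define
$$\psi(X)=\sum_jp_j(x_j)^2-\|X-Y\|_F^4 .$$
Then $\psi(Y)=0$, and $\psi<0$ elsewhere on $\mathcal F\cap\mathcal B$. Also $\nabla\psi(Y)=0$. Since the columns of $Y$ span $\mathbb R^m$, every $a\ne0$ satisfies
$$\mathcal D_{Y,a}\psi=\sum_ja_j^2\sum_l\langle\nabla p_j(y_j),y_l\rangle^2>0. \tag{7}$$

**Step 3: penalization.** For $\beta>0$, let $X_\beta$ maximize $\psi(X)-\beta\|\Phi(X)-T\|_F^2$ over $\mathcal B$. Comparison with $Y$ gives
$$\psi(X_\beta)\ge\beta\|\Phi(X_\beta)-T\|_F^2 .$$
As $\beta\to\infty$, every limit point of $X_\beta$ therefore lies in $\mathcal F\cap\mathcal B$ and has $\psi\ge0$. Hence $X_\beta\to Y$, and $X_\beta$ is interior to $\mathcal B$ for large $\beta$.

Because $k>\binom{m+1}2$, each $X_\beta$ has a unit relation $a_\beta$. Apply $\mathcal D_{X_\beta,a_\beta}$ to the penalized function. By (6) the penalty contributes nothing, so $\mathcal D_{X_\beta,a_\beta}\psi\le0$. Along a subsequence, $a_\beta$ converges to a unit vector $a$. Then $\mathcal D_{Y,a}\psi\le0$, which contradicts (7). ∎

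## 3 Tensor Decomposition

For the least-squares objective (3), the required width is governed by the span of the true factors, however large the ambient dimension is.

### 3.1 Main Results

**Theorem 2 (Generic tensors).** *Fix $n$ and $r$, and let $d=\min(n,r)$. For almost every $U^\star\in\mathbb R^{n\times r}$ and every $k>\binom{d+1}2$, each local minimum $U$ either has rank one or satisfies $\Phi(U)=T^\star$.*

In particular, a local minimum that improves on the best rank-one approximation of $T^\star$ is an exact decomposition. For random tensors the exception disappears.

**Theorem 3 (Random tensors).** *There is a constant $c_0>0$ with the following property. Let $U^\star$ have independent standard Gaussian entries, and suppose that either*

1. *$r\to\infty$ and $r\le c_0n$; or*
2. *$r/n\to\infty$ and $r\le n^K$ for a fixed $K$.*

*Put $d=\min(n,r)$. With probability tending to one, for all $k>\binom{d+1}2$, every local minimum satisfies $\Phi(U)=T^\star$.*

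Orthogonal tensors, which Li and Li (2022) treated for $k=1$, are not generic. For them we locate the threshold within a factor of two.

**Theorem 4 (Orthogonal tensors).** *Let $T^\star=\sum_{i=1}^r\lambda_ie_i^3$, with orthonormal $e_i$, weights $\lambda_i>0$ and $r\ge3$.*

1. *If $r\le k\le r(r-1)/2$, there is a spurious local minimum.*
2. *If $k>r(r+1)/2$, every local minimum satisfies $\Phi(U)=\sum_{i\in I}\lambda_ie_i^3$ for some $I\subseteq[r]$.*
3. *If $k>r(r-1)$, every local minimum satisfies $\Phi(U)=T^\star$.*

### 3.2 Proof of Theorem 4

We need three lemmas, which are also used later. Write $T=\Phi(U)$ and $R=T-T^\star$. Let $V$ and $E$ be the column spaces of $U$ and $U^\star$. For any $X$,
$$g(X)-g(U)=\langle R,\Delta\rangle+\tfrac12\|\Delta\|_F^2,\qquad\Delta\doteq\Phi(X)-T. \tag{8}$$

**Lemma 2.** *Let $U$ be a local minimum with $R\ne0$.*

*(a) If $T(z,\cdot,\cdot)=0$, then $z\perp V$.*

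*(b) $V\subseteq E$.*

*(c) If $k>\binom{\dim E+1}2$, then $0\neq V\ne E$, and $T^\star(v,v',\cdot)=T(v,v',\cdot)\in V$ for all $v,v'\in V$.*

*(d) Suppose $T(b,\cdot,\cdot)=\tau bb^\top$ for a unit vector $b\in V$ and some $\tau>0$. Then $T^\star(b,v,v)\le\tau/2$ for every unit vector $v\perp V$.*

*Proof.* (a) The vector $a=U^\top z$ is a relation, with $w=T(z,z,\cdot)=0$ and $\sum_ja_j^3=T(z,z,z)=0$. By (4), $\Phi(U+va^\top)=T$ for all $v$. For small $v$ these matrices are local minima. If some $a_j\ne0$, then (5) gives $R(x,x,\cdot)=0$ on an open set of vectors $x$. This would force $R=0$.

(b) If $z\perp E$, then $T(z,\cdot,\cdot)=R(z,\cdot,\cdot)$. By (5),
$$\|T(z,\cdot,\cdot)\|_F^2=\sum_j\langle z,u_j\rangle R(z,u_j,u_j)=0 .$$
Now apply (a).

(c) By (b), Theorem 1 applies and gives the identity. The tensor $R$ vanishes whenever one argument is orthogonal to $E$, so $V=E$ would force $R=0$. So would a zero column.

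(d) For $X=(I+svb^\top)U$, equation (4) gives $\Delta=\tau(3sb^2v+3s^2bv^2+s^3v^3)$. The term of order $s$ in (8) vanishes because $U$ is critical. Since $\|b^2v\|_F^2=1/3$, the coefficient of $s^2$ is $3\tau\big(\tau/2-T^\star(b,v,v)\big)$. It must be nonnegative. ∎

For a subspace $L$ of $\mathbb R^p$ or $\mathbb C^p$, let $L\odot L$ be the span of the Hadamard products of pairs of its elements. The next fact is standard in coding theory.

**Lemma 3.** *We have $\dim(L\odot L)\ge\dim L$. If equality holds, then $L$ has a basis with pairwise disjoint supports.*

*Proof.* Take a basis $b_1,\dots,b_m$ in reduced echelon form. The vectors $b_i\odot b_i$ are independent, as their pivot coordinates show. If they span $L\odot L$, then an element of $L\odot L$ that vanishes at all pivots is zero. This applies to $b_i\odot b_j$ for $i\ne j$. ∎

**Lemma 4.** *Let $x_1,\dots,x_m$ be independent, and let $m\le k\le\binom{m+1}2$. Then $\sum_ix_i^3=\Phi(U)$ for a matrix $U$ with $k$ columns, the same span, and no nonzero relation.*

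*Proof.* We induct on $k$, starting from $k=m$. If $k<\binom{m+1}2$, there are two columns $x,y$ for which $xy^\top+yx^\top$ lies outside the span of the matrices $u_ju_j^\top$. Replace them by three columns, using
$$x^3+y^3=\tfrac1{32}(3x-y)^3+\tfrac1{32}(3y-x)^3+\tfrac3{16}(x+y)^3 .$$
The outer squares of the new columns span $xx^\top$, $yy^\top$ and $xy^\top+yx^\top$. So the span of all the outer squares gains one dimension. ∎

*Proof of Theorem 4.*

**Part 1.** By Lemma 4, choose $U$ with columns orthogonal to $e_r$, no nonzero relation, and $\Phi(U)=\sum_{i<r}\lambda_ie_i^3$. Write the columns of a nearby $X$ as $y_j+t_je_r$, with $y_j\perp e_r$. Keep only the entries of $\Phi(X)-T^\star$ in which the index $r$ occurs once or three times. For some $c>0$ this gives
$$2g(X)\ge3\Big\|\sum_jt_jy_jy_j^\top\Big\|_F^2+\Big(\sum_jt_j^3-\lambda_r\Big)^2\ge\lambda_r^2+c\|t\|^2-2\lambda_r\|t\|^3 .$$
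Thus $U$ is a local minimum with value $\lambda_r^2/2$. The global minimum is zero because $k\ge r$.

**Part 2.** Assume $R\ne0$, and use the coordinates $e_1,\dots,e_r$ on $E$. Since $T^\star(v,v',\cdot)=\lambda\odot v\odot v'$, Lemma 2(c) shows that $L=\{\lambda\odot v:v\in V\}$ satisfies $L\odot L\subseteq L$.

By Lemma 3, $L$ has a basis with disjoint supports $I_1,\dots,I_m$. Each basis vector is proportional to its Hadamard square, so it is constant on its support. Hence $V$ has an orthonormal basis
$$b_\alpha=\tau_\alpha\sum_{i\in I_\alpha}e_i/\lambda_i,\qquad\tau_\alpha>0 .$$
These vectors satisfy $T^\star(b_\alpha,\cdot,\cdot)=\tau_\alpha\sum_{i\in I_\alpha}e_ie_i^\top$. Since $T$ and $T^\star$ agree on $V$, we get $T=\sum_\alpha\tau_\alpha b_\alpha^3$.

If $|I_\alpha|\ge2$, take a unit vector $v\perp b_\alpha$ supported on $I_\alpha$. Then $v\perp V$ and $T^\star(b_\alpha,v,v)=\tau_\alpha$, contrary to Lemma 2(d). So every $I_\alpha$ is a singleton. Therefore $V=\operatorname{span}\{e_i:i\in I\}$ and $T=\sum_{i\in I}\lambda_ie_i^3$ for some $I\subsetneq[r]$.

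**Part 3.** Assume $R\neq0$. Part 2 applies because $r(r-1)\ge r(r+1)/2$. As $\dim V\le r-1$, the space $\mathcal A$ of relations has
$$\dim\mathcal A\ge k-\binom r2>k/2 .$$
If $\sum_ja_j^3$ vanished on $\mathcal A$, polarization would give $\mathcal A\odot\mathcal A\perp\mathcal A$. Lemma 3 would then give $\dim\mathcal A\le k/2$. So some relation has $\sum_ja_j^3=1$.

Take $i\in[r]\setminus I$ and $X=U+se_ia^\top$. Then $\Delta=3s^2we_i^2+s^3e_i^3$, and $R(w,\cdot,\cdot)=0$ because $w\in V$. By (8),
$$g(X)-g(U)=-\lambda_is^3+O(s^4),$$
which contradicts local minimality. ∎

## 4 Counterexamples

The width, the rank assumption and the order three all matter in Section 2. Part 2 below is the example of Wang et al. (2020), with the observation that it is stable under perturbation.

**Proposition 1.** *Consider the least-squares objective.*

1. *If $n+4\le k\le\binom{n-2}2+3$, some target has a spurious local minimum of rank $n$. Thus the width in Corollary 1 is optimal up to $O(n)$.*
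2. *For $n\ge2$, a nonempty open set of targets has a spurious local minimum of rank one at every width $k\ge2$.*
3. *For every order $p\ge4$ and every $n\ge4$, some symmetric target of order $p$ has a spurious local minimum of rank $n$ at every width $k>n$.*

*Proof.* **Part 1.** Let $U$ have first columns $e_1,e_2,e_3$. Let its other $k-3$ columns be a decomposition of $\sum_{i\ge4}e_i^3$ given by Lemma 4. Set $T^\star=\Phi(U)-\varepsilon e_1e_2e_3$.

For $X$ near $U$, let $\theta$ collect the entries $X_{ij}$ with $i\ne j$ and $\min(i,j)\le3$. These entries vanish at $U$. As $X\to U$, for each $a\le3$,
$$\begin{aligned}
\Delta(e_a,e_a,e_i)&=X_{ia}+o(\|\theta\|)&&(i\ne a),\\
\Delta(e_a,e_i,e_l)&=\textstyle\sum_{j\ge4}X_{aj}U_{ij}U_{lj}+o(\|\theta\|)&&(i,l\ge4).
\end{aligned}$$
The last $k-3$ columns have no nonzero relation. Hence $\|\Delta\|_F\ge c\|\theta\|$ near $U$, with $c>0$ independent of $\varepsilon$. On the other hand,
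$$\langle R,\Delta\rangle=\varepsilon\sum_jX_{1j}X_{2j}X_{3j}=O(\varepsilon\|\theta\|^2).$$
By (8), $U$ is a local minimum for small $\varepsilon>0$. It is spurious because $24e_1e_2e_3=\sum_{s,t=\pm1}st\,(e_1+se_2+te_3)^3$, so that $T^\star$ is a sum of $n+4$ cubes.

**Part 2.** Suppose a unit vector $b$ satisfies $T^\star(b,b,\cdot)=\tau b$ with $\tau>0$, and $T^\star(b,\cdot,\cdot)$ is negative definite on $b^\perp$. An example is $e_1^3-\sum_{i\ge2}e_1e_i^2$. Such a $b$ is a nondegenerate local maximum of $T^\star(x,x,x)$ on the sphere, so these targets form an open set.

Let all columns of $U$ equal $(\tau/k)^{1/3}b$. For $x=sb+v$ with $v\perp b$,
$$R(x,x,x)=3sR(b,v,v)+R(v,v,v).$$
This vanishes at the columns and is nonnegative near them, so $U$ is a local minimum by (8). The same tensor has a representation with a zero column. That representation is not a local minimum, since $R\ne0$. Hence $U$ is spurious.

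**Part 3.** Here $\Phi(U)=\sum_ju_j^{\otimes p}$. Let $R$ be the symmetric tensor of the form
$$\rho(x)=\sum_{a\ne b}x_a^{p-2}x_b^2-13\,x_1^{p-3}x_2x_3x_4,$$
and let $T^\star=\sum_ae_a^{\otimes p}-R$. The form $\rho$ vanishes at every positive multiple of each $e_a$ and is nonnegative nearby. By (8), any $U$ with such columns and $\Phi(U)=\sum_ae_a^{\otimes p}$ is a local minimum.

The vector $z=e_1+\dots+e_4$ has $\rho(z)=-1$. So for small $t>0$, the columns $e_1,\dots,e_n,tz$, padded with zeros, give a smaller value. ∎

Appending zero columns to the matrix in Part 1 gives non-optimal second-order stationary points of rank $n$ at every larger width. Corollary 1 therefore cannot be obtained from the gradient and Hessian at $U$ alone.

## 5 Conclusion

For third-order tensors, width $n^2/2$ is the asymptotically exact threshold beyond which full-rank local minima of every convex objective are global. For generic problems, only minima of rank one can remain spurious. For the random tensors of Theorem 3, none remain.

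These are statements about the landscape. They give no running time, and an exact decomposition of width $k>r$ need not consist of the true factors. We have not closed the factor of two in Theorem 4. We also do not know whether rank-one minima occur for random tensors when $r/n$ is a constant larger than $c_0$.

## A Proof of Theorem 2

Call a subspace $V$ *closed* if $T^\star(v,v',\cdot)\in V$ for all $v,v'\in V$. For almost every $U^\star$ we have $\dim E=d$. By Lemma 2(c), it suffices to show that $E$ generically has no closed subspace of dimension $m$ with $2\le m<d$. We prove this even for complex subspaces, extending all forms bilinearly.

**Case I: $r\le n$.** Here $d=r$. Let $G=U^{\star\top}U^\star$ and $L=U^{\star\top}V$, so that $\dim L=m$. We have
$$T^\star(v,v',\cdot)=U^\star\big((U^{\star\top}v)\odot(U^{\star\top}v')\big),$$
so a closed $V$ gives
$$G(L\odot L)\subseteq L. \tag{9}$$
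Since $G$ is invertible, Lemma 3 shows that $\dim(L\odot L)=m$ and that $L$ has a basis with disjoint supports. Such subspaces $L$ form finitely many algebraic families, each of dimension at most $d-m$.

For fixed $L$, condition (9) says that $y^\top Gz=0$ for all $y\in L^\perp$ and $z\in L\odot L$. The number of independent linear conditions on the symmetric matrix $G$ is the dimension of the span of the products $yz$, where vectors are viewed as linear forms.

Choose bases $y_1,\dots,y_{d-m}$ and $z_1,\dots,z_m$ of the two spaces, each with strictly decreasing leading variables. The products
$$y_1z_1,\ \dots,\ y_1z_m,\ y_2z_m,\ \dots,\ y_{d-m}z_m$$
have distinct leading monomials. So there are at least $d-1$ independent conditions.

The invertible matrices $G$ that satisfy (9) for some $L$ therefore lie in an algebraic set of codimension at least
$$(d-1)-(d-m)=m-1\ge1 .$$
Some nonzero polynomial vanishes on this set. Its composition with $U^\star\mapsto U^{\star\top}U^\star$ is also nonzero, because Gram matrices fill an open set of real symmetric matrices. So the exceptional $U^\star$ form a null set.

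**Case II: $r>n$.** The complex tensors that have a closed subspace of dimension between $2$ and $n-1$ form an algebraic set, because Grassmannians are projective. By Case I, this set misses $\Phi(A)$ for some $A\in\mathbb R^{n\times n}$. Appending zero columns to $A$ shows that its preimage in $\mathbb R^{n\times r}$ is a proper algebraic subset, and hence a null set. ∎

## B Proof of Theorem 3

By Theorem 2, only local minima of rank one remain to be excluded.

**Lemma 5.** *Let $k\ge3$, and suppose there is a local minimum of rank one with $R\neq0$. Then there are a unit vector $b\in E$ and $\tau>0$ such that $M=T^\star(b,\cdot,\cdot)$ satisfies $Mb=\tau b$. Moreover, the restriction of $M$ to $b^\perp$ is positive or negative semidefinite, and its eigenvalues are at most $\tau/2$.*

*Proof.* Write $u_j=c_jb$ and $T=\tau b^3$, with $b$ a unit vector. All $c_j$ are nonzero. Lemma 2(a,b) gives $\tau\ne0$ and $b\in E$. Choose the sign of $b$ so that $\tau>0$. Equation (5) gives $Mb=\tau b$, and Lemma 2(d) gives the upper bound.

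Two of the $c_j$, say $c_1$ and $c_2$, have the same sign. The relation $a=(c_2^2,-c_1^2,0,\dots,0)$ has $w=\kappa b$, where $\kappa=c_1c_2^4+c_2c_1^4\ne0$. For $v\perp b$, equations (4) and (8) give
$$g(U+sva^\top)-g(U)=-3\kappa s^2\,v^\top Mv+O(s^3).$$
Hence $\kappa M\preceq0$ on $b^\perp$. ∎

We use the following bound of Davidson and Szarek (2001). For a standard Gaussian $p\times q$ matrix with $p\le q$, all singular values lie in $\sqrt q\pm(\sqrt p+t)$, except with probability at most $2e^{-t^2/2}$. Below, $c$ and $C$ are positive constants that may depend on $K$.

### B.1 The undercomplete case

Scale $U^\star$ by $n^{-1/2}$. Put $G=U^{\star\top}U^\star$ and $\varepsilon=1/1600$. For small enough $c_0$, the following hold with probability at least $1-Ce^{-cr}$.

* We have $\|G-I\|\le\varepsilon$.
* For each $i$, the positive and negative parts of $\gamma_i\doteq(G_{li})_{l\ne i}$ both have norm greater than $\|\gamma_i\|/4$.

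The first follows from the singular value bound. For the second, condition on $u_i^\star$. Then $\gamma_i$ is a multiple of a standard Gaussian vector, so Bernstein's inequality and a union bound over $i$ apply.

Suppose that $b$ and $\tau$ are as in Lemma 5. Put $x=U^{\star\top}b$, order the indices so that $x_1\ge\dots\ge x_r$, and let $x'=(x_2,\dots,x_r)$. Then $M=U^\star\operatorname{diag}(x)U^{\star\top}$ and $\big|\|x\|^2-1\big|\le\varepsilon$.

By Ostrowski's theorem (Horn and Johnson 2013, Theorem 4.5.9), the ordered eigenvalues of $M$ on $E$ are $\theta_ix_i$ with $\theta_i\in[1-\varepsilon,1+\varepsilon]$. Lemma 5 now shows that $x'$ is entrywise nonnegative or entrywise nonpositive. It also gives $\tau=\theta_1x_1$, and $x_i\le\tau/(2-2\varepsilon)$ for $i\ge2$. Therefore
$$\tau=\sum_ix_i^3\le\frac{\tau}{1-\varepsilon}\Big(\|x\|^2-\tfrac12\|x'\|^2\Big).$$
It follows that $\|x'\|^2\le4\varepsilon$, that $x_1^2\ge1-5\varepsilon$, and that $\tau\ge1/2$.

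Applying $U^{\star\top}$ to $Mb=\tau b$ gives $\tau x=G(x\odot x)$. The last $r-1$ rows yield
$$\|\tau x'-x_1^2\gamma_1\|\le2\|x'\|^2\le8\sqrt\varepsilon\,\|\tau x'\|=\tfrac15\|\tau x'\| .$$
Thus $\|x_1^2\gamma_1\|\ge\frac45\|\tau x'\|$, and so $\|\gamma_1-\tau x'/x_1^2\|\le\|\gamma_1\|/4$. Since $x'$ has one sign, the positive or the negative part of $\gamma_1$ has norm at most $\|\gamma_1\|/4$. This is a contradiction. ∎

### B.2 The overcomplete case

We show that, with probability tending to one, $M(b)\doteq T^\star(b,\cdot,\cdot)$ has at least two positive eigenvalues for every unit vector $b$. Since $M(-b)=-M(b)$, it then also has two negative eigenvalues. Its restriction to $b^\perp$ is therefore indefinite, and Lemma 5 completes the proof.

**Step 1: uniform bounds.** Put $\alpha=r/n$ and $s=\lfloor n/10\rfloor$. Let $\mathcal E$ be the event that:

* $\|\sum_iu_i^\star\|\le1.1\sqrt{rn}$ and $\max_i\|u_i^\star\|\le2\sqrt n$;
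* all singular values of $U^\star$ lie in $\sqrt r\pm2\sqrt n$;
* every submatrix formed by $s$ columns has squared operator norm at most $Cn\log\alpha$.

Then $\mathbb P(\mathcal E)\to1$. The last item uses a union bound over $\binom rs\le e^{Cn\log\alpha}$ sets of columns.

Fix a unit vector $b$ and put $x=U^{\star\top}b$. Let $J$ index the $s$ largest values of $|x_i|$, and let $D=\operatorname{diag}(x_i)_{i\notin J}$. On $\mathcal E$ we have $\sum_{i\in J}x_i^2\le Cn\log\alpha$. Consequently, for large $n$ and uniformly in $b$,
$$\|D\|^2\le C\log\alpha,\qquad\|D\|_F^2=(1+o(1))r,\qquad|\operatorname{tr}D|\le1.2\sqrt{rn}. \tag{10}$$

Condition on a value of $x$ that satisfies (10), and on the vectors $u_i^\star$ with $i\in J$. Choose a subspace of dimension $p=n-s-1$ orthogonal to $b$ and to these vectors. The compression of $M(b)$ to this subspace is $YDY^\top$, where $Y$ is a standard Gaussian $p\times(r-s)$ matrix. Put
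$$H=\frac{YDY^\top-(\operatorname{tr}D)I}{\sqrt p\,\|D\|_F},\qquad\delta=\frac{\sqrt p\,\|D\|}{\|D\|_F}=o(1).$$

**Step 2: the expected spectrum.** For fixed $q$, expand $\mathbb E\operatorname{tr}\big(YDY^\top-(\operatorname{tr}D)I\big)^q$ by Wick's formula. Centering removes the pairings that match two entries of the same factor.

Each remaining pairing links the $q$ factors into cycles of lengths $\ell_1,\dots,\ell_\nu\ge2$. It contributes $p^F\prod_i\operatorname{tr}D^{\ell_i}$, where $F$ counts the free row indices. Euler's formula gives $F\le q+1-\nu$. Since $|\operatorname{tr}D^\ell|\le\|D\|^{\ell-2}\|D\|_F^2$, the pairing contributes at most $\delta^{q-2\nu}$ in absolute value to $p^{-1}\mathbb E\operatorname{tr}H^q$.

Only the pairings with all $\ell_i=2$ survive in the limit. These give exactly the moments of the Gaussian orthogonal ensemble. So the expected spectral distribution of $H$ converges to the semicircle law on $[-2,2]$, uniformly under (10). With $h(t)=\min\{(t-3/2)_+,1\}$, we obtain
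$$\mathbb E\operatorname{tr}h(H)\ge cn .$$

**Step 3: concentration.** The bound $\|Y\|\le(2+\log n)\sqrt r$ fails with probability at most $2e^{-n\log^2n/2}$. On the set where it holds, the map $Y\mapsto H$ is $Cn^{-1/2}\log^{3/2}n$-Lipschitz in the Frobenius norm. By the Hoffman-Wielandt inequality, $\operatorname{tr}h(H)$ is $C\log^{3/2}n$-Lipschitz there.

Extend this function to all $Y$, with the same Lipschitz constant and with values in $[0,p]$. This changes its mean by $o(1)$. Gaussian concentration gives
$$\mathbb P\big(\operatorname{tr}h(H)<2\big)\le e^{-cn^2/\log^3n}+2e^{-n\log^2n/2}. \tag{11}$$
If $\operatorname{tr}h(H)\ge2$, then $H$ has two eigenvalues above $3/2$. By (10) and interlacing, the second largest eigenvalue of $M(b)$ is then at least
$$\big(1.5\sqrt{0.9}-1.2-o(1)\big)\sqrt{rn}\ge0.2\sqrt{rn}. \tag{12}$$

**Step 4: a net.** Take a net of the unit sphere with mesh $1/(rn^2)$ and $e^{O(n\log n)}$ points. By (11) and a union bound, with probability tending to one, $\mathcal E$ holds and (12) holds at every point of the net. On $\mathcal E$,
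$$\|M(b)-M(b')\|\le8rn^{3/2}\|b-b'\| .$$
By Weyl's inequality, the second largest eigenvalue of $M(b)$ is positive for every unit vector $b$. ∎
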